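# A Short Proof of Maximal Response-Based Local Identification of Overcomplete Dictionaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short, self-contained proof of the theorem of Shakeri and Bajwa on local identification of a dictionary by the maximal response criterion (MRC) at nearly linear sparsity levels. The proof uses one pointwise inequality, one sign symmetry, and Hoeffding's inequality. It needs no assumption on average coherence, permits a smaller gap between the coefficients, and yields a larger neighborhood, throughout which the objective falls off quadratically. The phrase "with high probability" in the original statement is made precise by conditioning on a single explicit event, and a stray exponent in that statement is removed. Counterexamples show that the statement is false without these two corrections.**

## I. Introduction

A criterion for dictionary learning identifies a dictionary locally if the dictionary that generated the data is one of its local optima. Guarantees of this kind are available for $\ell_1$-based criteria [1]–[3] and for the criterion behind K-SVD [4]. This paper concerns the *maximal response criterion* (MRC) of Schnass [5], which scores an $m\times p$ dictionary by the sum of the $S$ largest absolute inner products between its columns and a signal.

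For dictionaries of coherence $\mu$, Schnass [5] proved exact local identification up to sparsity levels of order $\mu^{-1}$. She also proved approximate identification up to order $\mu^{-2}$, modulo logarithms, and analyzed the associated algorithms in [6]. Shakeri and Bajwa [7, Theorem 1] then stated that exact identification holds with high probability under a gap condition that admits sparsity levels of order $\mu^{-2}/\log p$. Their argument has two parts. The first bounds the interference between columns by means of a Doob martingale over random permutations, the complex Azuma inequality, and an assumption on average coherence. The second is imported from [5, Proposition 6]. It decomposes each perturbed column, separates typical from atypical sign sequences, and bounds the gain on the atypical ones through the norm of the dictionary.

In this paper, we replace both parts. A pointwise inequality bounds the change in the objective by a sum of $p$ terms, each involving only one perturbed column. There is then no need to know which columns of the perturbed dictionary give the largest responses. We take the expectation of each term on a high-probability event that is invariant under a small group of sign flips. This invariance makes the first-order terms cancel exactly.

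Several ingredients come from earlier work. Applying Hoeffding's inequality to the signs, and comparing the objective with the signed response on the true support, are ideas from [5], [6]. The group of sign flips is the standard parity construction of pairwise independent bits [8]. The pointwise inequality is a relative of the well-known expression of a sum of largest entries through positive parts [9]. Our contribution is the way these are combined, together with the counterexamples.

*Notational Convention:* Matrices and vectors are set in bold, $\mathbf d_i$ is column $i$ of $\mathbf D$, and $[p]=\{1,\dots,p\}$. We use $\odot$ for the entrywise product, $1_{\mathcal G}$ for the indicator of an event, and $t_+$ for $\max\{t,0\}$. Logarithms are natural unless marked otherwise. The norm $\|\mathbf z\|_{(S)}$ is the sum of the $S$ largest of the numbers $|z_i|$. We put $d(\mathbf D,\widetilde{\mathbf D})=\max_i\|\widetilde{\mathbf d}_i-\mathbf d_i\|_2$. The worst-case and average coherences of $\mathbf D$ are $\mu=\max_{i\ne j}|\langle\mathbf d_i,\mathbf d_j\rangle|$ and $\nu=\frac1{p-1}\max_i|\sum_{j\ne i}\langle\mathbf d_i,\mathbf d_j\rangle|$.

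## II. System Model

Let $\mathcal D$ be the set of real $m\times p$ matrices with unit-norm columns. (In [7] they must also have rank $m$, which our proof does not need.) Fix $\mathbf D\in\mathcal D$, an integer $1\le S<p$, and a unit vector $\mathbf c$ with $c_1\ge\dots\ge c_p\ge0$. As in [5], [7], a noiseless observation is

$$\mathbf y=\mathbf D\mathbf x,\qquad x_i=q_ic_{\pi(i)},\tag{1}$$

where the permutation $\pi$ of $[p]$ and the sign vector $\mathbf q\in\{\pm1\}^p$ are uniform and independent. The asymptotic MRC maximizes $\mathbb E\{f(\widetilde{\mathbf D})\}$ over $\widetilde{\mathbf D}\in\mathcal D$, where

$$f(\widetilde{\mathbf D})\triangleq\|\widetilde{\mathbf D}^T\mathbf y\|_{(S)}=\max_{|\mathcal I|=S}\sum_{i\in\mathcal I}|\langle\widetilde{\mathbf d}_i,\mathbf y\rangle|.\tag{2}$$

Write $\Delta=c_S-c_{S+1}$ and $\gamma=c_1+\dots+c_S$. Note that $\Delta\le\gamma$ and $\Delta\gamma\le c_S\gamma\le1$. The signed support $\mathbf s$ is defined by $s_i=q_i$ if $\pi(i)\le S$ and $s_i=0$ otherwise.

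The hypotheses of [7, Theorem 1] are

$$\nu\le\mu\sqrt{(\log p)/p},\qquad\beta_0\triangleq\Delta-26\mu\sqrt{\log p}>0.\tag{3}$$

Its conclusion is that, with high probability, $\mathbf D$ is a local maximum and scores strictly higher than every $\widetilde{\mathbf D}\neq\mathbf D$ with

$$d(\mathbf D,\widetilde{\mathbf D})\le\frac{\beta_0}{1+3\sqrt{\log\big(25p^2S\sqrt B/(\beta_0\gamma)\big)}},\tag{4}$$

where $\sqrt B$ is the operator norm of $\mathbf D$.

Two points in the printed statement require care. First, $\mathbb E\{f(\cdot)\}$ is not random, so "with high probability" has to be given a meaning. In the proof in [7], it refers to restricting $(\pi,\mathbf q)$ to an event on which the interference is small. We therefore condition on such an event, and we use the same event for all perturbations. Second, the comparison in [7] is printed with $f^2$ in place of $f$. The square appears neither in the criterion nor in the corresponding result [5, Theorem 2], and we omit it. Proposition 1 in Section IV shows that the statement is false if the conditioning is dropped or the square is kept.

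## III. Asymptotic Identifiability Results

**Theorem 1.** *Let the observations follow (1), let $\kappa\ge8$, and suppose that $\beta\triangleq\Delta-\kappa\mu\sqrt{\log p}>0$. Put*

$$\delta=4p^{2-\kappa^2/8},\qquad\rho=\frac{\beta}{\sqrt{8\log\big(50p/(\beta\gamma)\big)}}.\tag{5}$$

*There is an event $\mathcal G$ with $\mathbb P(\mathcal G)\ge1-\delta$ such that every $\widetilde{\mathbf D}\in\mathcal D$ with $d(\mathbf D,\widetilde{\mathbf D})\le\rho$ satisfies*

$$\mathbb E\{f(\widetilde{\mathbf D})\mid\mathcal G\}\le\mathbb E\{f(\mathbf D)\mid\mathcal G\}-\frac{\gamma}{4p}\|\widetilde{\mathbf D}-\mathbf D\|_F^2.\tag{6}$$

*In particular, $\mathbf D$ is a strict local maximum of the objective given $\mathcal G$. Without conditioning, the same dictionaries satisfy*

$$\mathbb E\{f(\widetilde{\mathbf D})\}\le\mathbb E\{f(\mathbf D)\}-\frac{\gamma}{4p}\big(\|\widetilde{\mathbf D}-\mathbf D\|_F^2-\delta\big).\tag{7}$$

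The theorem of [7], read as in Section II, follows by taking $\kappa=26$. Indeed, then $\beta=\beta_0$ and $\delta=4p^{-82.5}\le p^{-80}$. Moreover, $\rho$ exceeds the radius in (4), because $\sqrt8<3$ and $25p^2S\sqrt B\ge50p$ (as $p\ge2$ and $B\ge1$).

*Outline of Proof:* We bound $f(\widetilde{\mathbf D})-f(\mathbf D)$ by a linear term and an overshoot term for each column. If a column moves by $\varepsilon_i$, its linear term has mean close to $-\gamma\varepsilon_i^2/(2p)$. Its overshoot has mean at most a fraction of that size.

We use two lemmas, each proved in a few lines in the appendix.

**Lemma 1.** *For every outcome $(\pi,\mathbf q)$ and every $\mathbf z\in\mathbb R^p$,*

$$\|\mathbf z\|_{(S)}\le\langle\mathbf s,\mathbf z\rangle+2\sum_{i\in[p]}\big(|z_i-x_i|-\Delta/2\big)_+.\tag{8}$$

**Lemma 2.** *Let $\sigma,t>0$, and let $\mathbf a\in\mathbb R^p$ be deterministic with $\|\mathbf a\|_\infty\le\sigma$. Then*

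$$\mathbb P\{|\langle\mathbf a,\mathbf x\rangle|>t\}\le2e^{-t^2/(2\sigma^2)},\qquad\mathbb E\{(|\langle\mathbf a,\mathbf x\rangle|-t)_+\}\le\frac{2\sigma^2}{t}e^{-t^2/(2\sigma^2)}.\tag{9}$$

*Proof of Theorem 1.* Put $\tau=\frac\kappa2\mu\sqrt{\log p}$, so that $\Delta/2=\tau+\beta/2$. Define

$$\varepsilon_i=\|\widetilde{\mathbf d}_i-\mathbf d_i\|_2,\qquad u_i=\langle\widetilde{\mathbf d}_i-\mathbf d_i,\mathbf y\rangle,\qquad w_i=\sum_{j\ne i}\langle\mathbf d_i,\mathbf d_j\rangle x_j.$$

Lemma 2 applies to $u_i$ with $\sigma=\varepsilon_i$ and to $w_i$ with $\sigma=\mu$. (If $\varepsilon_i$ or $\mu$ is zero, the corresponding variable vanishes and needs no estimate.) Apply Lemma 1 to $\widetilde{\mathbf D}^T\mathbf y=\mathbf x+\mathbf w+\mathbf u$ and subtract $f(\mathbf D)\ge\langle\mathbf s,\mathbf x+\mathbf w\rangle$. This gives, at every outcome,

$$f(\widetilde{\mathbf D})-f(\mathbf D)\le\sum_{i\in[p]}\Big[s_iu_i+2(|u_i|-\beta/2)_++2(|w_i|-\tau)_+\Big].\tag{10}$$

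*The event.* Write $0,\dots,p-1$ in binary with $\lceil\log_2p\rceil$ digits. For each digit position, take the sign vector whose $j$-th entry is $-1$ exactly when that digit of $j-1$ is one. Under $\odot$, these vectors generate a group $\mathcal H$ with at most $2p$ elements. For any $i\ne j$, some $\mathbf h\in\mathcal H$ has $h_ih_j=-1$. Set

$$\mathcal G=\big\{(\pi,\mathbf q):\ \|\mathbf w(\pi,\mathbf h\odot\mathbf q)\|_\infty\le\tau\ \text{ for all }\mathbf h\in\mathcal H\big\}.$$

This event does not depend on $\widetilde{\mathbf D}$, and the last term in (10) vanishes on it. By (9) and a union bound,

$$\mathbb P(\mathcal G^c)\le2p\cdot p\cdot2p^{-\kappa^2/8}=\delta\le\frac1{8p}.$$

*The linear term.* For $j\ne i$, choose $\mathbf h\in\mathcal H$ with $h_ih_j=-1$. The map $\mathbf q\mapsto\mathbf h\odot\mathbf q$ preserves both the distribution and $\mathcal G$, and it negates $s_ix_j$. Hence $\mathbb E\{1_{\mathcal G}s_ix_j\}=0$. Also, $s_ix_i$ lies in $[0,\gamma]$ and has mean $\gamma/p$, so $\mathbb E\{1_{\mathcal G}s_ix_i\}\ge\gamma/p-\gamma\delta\ge7\gamma/(8p)$. Since the columns have unit norm, $\langle\widetilde{\mathbf d}_i-\mathbf d_i,\mathbf d_i\rangle=-\varepsilon_i^2/2$. Therefore

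$$\mathbb E\{1_{\mathcal G}s_iu_i\}=-\frac{\varepsilon_i^2}{2}\,\mathbb E\{1_{\mathcal G}s_ix_i\}\le-\frac{7\gamma}{16p}\varepsilon_i^2.\tag{11}$$

*The overshoot.* By (9) and $\varepsilon_i\le\rho$,

$$2\,\mathbb E\{(|u_i|-\beta/2)_+\}\le\frac{8\varepsilon_i^2}{\beta}e^{-\beta^2/(8\rho^2)}=\frac{4\gamma}{25p}\varepsilon_i^2.\tag{12}$$

Now multiply (10) by $1_{\mathcal G}$ and take expectations. As $\frac7{16}-\frac4{25}>\frac14$, the result is at most $-\frac{\gamma}{4p}\sum_i\varepsilon_i^2$. Dividing by $\mathbb P(\mathcal G)\le1$ proves (6).

For (7), take expectations in (10) directly. The bound (11) holds for the same reasons without the indicator, and (12) is unchanged. By (9), the terms containing $w_i$ add at most $\delta\mu^2/(p\tau)$ in total. This is at most $\delta\gamma/(4p)$, since $2\mu\le\tau\le\gamma$. □

## IV. Discussion and Conclusion

We first justify the reading of [7, Theorem 1] adopted in Section II. The following proposition is proved in the appendix and plays no part in the proof of Theorem 1.

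**Proposition 1.** *For every sufficiently large even $p$, each of the following occurs for some $S$, some $\mathbf c$, and some $\mathbf D\in\mathcal D$ of rank $m$ satisfying (3).*

*(a) $\mathbf D$ is not a local maximum of $\mathbb E\{f(\cdot)\}$.*

*(b) $\mathbf D$ is not a local maximum of $\mathbb E\{f(\cdot)^2\mid\mathcal A\}$ for any event $\mathcal A$ of positive probability, including the whole sample space.*

Part (a) shows that $\delta$ in (7) cannot be replaced by zero. The resulting displacement is, however, very small. By (7), a maximizer of $\mathbb E\{f(\cdot)\}$ over the compact set $\{\widetilde{\mathbf D}\in\mathcal D:d(\mathbf D,\widetilde{\mathbf D})\le\rho\}$ lies within Frobenius distance $\sqrt\delta$ of $\mathbf D$. It is thus a local maximum whenever $\sqrt\delta<\rho$. For $\kappa=26$, the distance is at most $p^{-40}$. This consequence is of the same type as [5, Theorem 3].

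Next, consider flat coefficients, $c_1=\dots=c_S=S^{-1/2}$. The hypothesis of Theorem 1 becomes $S<1/(\kappa^2\mu^2\log p)$. When $\mu$ is of order $m^{-1/2}$, this is the scaling $S=\mathcal O(m/\log p)$ of [7], and the constant $\kappa^2=676$ may now be lowered to $64$.

Finally, the same argument proves the exact result of [5] for the model (1). Suppose that $\Delta>2\mu\|\mathbf c\|_1$, and take $\tau=\mu\|\mathbf c\|_1$ and $\beta=\Delta-2\tau$. Then $\|\mathbf w\|_\infty\le\tau$ at every outcome, so $\mathcal G$ is the whole sample space, and (10)–(12) give (6) with no conditioning.

## Appendix

**Lemma 3** (Hoeffding's Inequality [10])**.** *Let $q_1,\dots,q_p$ be independent uniform signs, and let $b_1,\dots,b_p$ be real numbers with $\sum_jb_j^2\le\sigma^2$, where $\sigma>0$. Then $\mathbb P\{|\sum_jb_jq_j|>t\}\le2e^{-t^2/(2\sigma^2)}$ for all $t>0$.*

*Proof of Lemma 1.* Let $z_i'$ be the point of $[x_i-\Delta/2,\,x_i+\Delta/2]$ nearest to $z_i$, and put $\theta=(c_S+c_{S+1})/2$. Then $s_iz_i'\ge\theta$ where $s_i\ne0$, and $|z_i'|\le\theta$ where $s_i=0$. Hence $\|\mathbf z'\|_{(S)}=\langle\mathbf s,\mathbf z'\rangle$, and

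$$\|\mathbf z\|_{(S)}\le\langle\mathbf s,\mathbf z'\rangle+\|\mathbf z-\mathbf z'\|_1\le\langle\mathbf s,\mathbf z\rangle+2\|\mathbf z-\mathbf z'\|_1.$$

This is (8). □

*Proof of Lemma 2.* For the first bound, condition on $\pi$ and apply Lemma 3 with $b_j=a_jc_{\pi(j)}$, using $\|\mathbf c\|_2=1$. Integrating that bound shows that the expectation in (9) is at most $\int_t^\infty2\frac rt\,e^{-r^2/(2\sigma^2)}\,dr=\frac{2\sigma^2}te^{-t^2/(2\sigma^2)}$. □

*Proof of Proposition 1.* The examples adapt two observations of Schnass: a tie between responses can create an ascent direction [5, Example 1], and squared responses are biased for dictionaries that are not tight [4].

Take $m=p$ and $0<\mu<1$. Let $\mathbf D$ have unit-norm columns with $\langle\mathbf d_i,\mathbf d_j\rangle=\mu$ for all $i\ne j$. This Gram matrix is positive definite, so $\mathbf D$ exists and is invertible. Negating half of the columns gives $\nu=\mu/(p-1)$, which satisfies (3) for $p\ge4$. Negating the same columns of every perturbation, and the same entries of $\mathbf q$, leaves $\mathbf y$ and $f$ unchanged. We may therefore compute with $\mathbf D$ itself.

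Given vectors $\mathbf v_i\perp\mathbf d_i$, let $\mathbf A_t$ have columns $\mathbf d_i+t\mathbf v_i$, and let $\mathbf D_t\in\mathcal D$ be obtained by normalizing them. As $t\to0$, the matrix $\mathbf D_t$ is invertible and $f(\mathbf D_t)=f(\mathbf A_t)+\mathcal O(t^2)$, uniformly over the finitely many outcomes.

(a) Take $S=1$, $\mu=1/(2p-5)$, and $\mathbf c=(2b,b,\dots,b)$ with $b=(p+3)^{-1/2}$. Then $\Delta=b$, and (3) holds for large $p$. Let $\mathbf x^\circ=(-2b,b,\dots,b)$ and $\mathbf y^\circ=\mathbf D\mathbf x^\circ$. Since $1-\mu=2(p-3)\mu$,

$$\mathbf D^T\mathbf y^\circ=(1-\mu)\mathbf x^\circ+(p-3)\mu b\,(1,\dots,1)=3(p-3)\mu b\,(-1,1,\dots,1).$$

Thus all responses tie in absolute value. As $\mathbf D$ is invertible, $\mathbf y^\circ$ is not parallel to $\mathbf d_1$. Choose $\mathbf v_1\perp\mathbf d_1$ with $\langle\mathbf v_1,\mathbf y^\circ\rangle=1$, and set the other $\mathbf v_i$ to zero. The quantity $f(\mathbf A_t)+f(\mathbf A_{-t})-2f(\mathbf D)$ is nonnegative at every outcome by convexity. It equals $|t|$ when $\mathbf x=\mathbf x^\circ$ and $t$ is small. Consequently,

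$$\mathbb E\{f(\mathbf D_t)\}+\mathbb E\{f(\mathbf D_{-t})\}-2\,\mathbb E\{f(\mathbf D)\}\ge\mathbb P\{\mathbf x=\mathbf x^\circ\}\,|t|-\mathcal O(t^2)>0$$

for all small $t\ne0$. Hence one of $\mathbf D_t$ and $\mathbf D_{-t}$ scores higher than $\mathbf D$.

(b) Take $S=2$, $\mathbf c=(2^{-1/2},2^{-1/2},0,\dots,0)$, and an irrational $\mu\le1/(40\sqrt{\log p})$, so that (3) holds. By invertibility, we can choose $\mathbf v_i\perp\mathbf d_i$ with $\langle\mathbf v_i,\mathbf d_j\rangle=1$ for all $j\ne i$. Let $\xi$ be the product of the two signs on the support of $\mathbf x$. For small $t$, both responses of $\mathbf A_t$ on the support have magnitude $(1+\xi(\mu+t))/\sqrt2$. The remaining responses have magnitude at most $\sqrt2\,|\mu+t|$, which is smaller. Thus $f(\mathbf A_t)=\sqrt2\,(1+\xi(\mu+t))$, and

$$\mathbb E\{f(\mathbf D_t)^2-f(\mathbf D)^2\mid\mathcal A\}=4t\big(\mu+\mathbb E\{\xi\mid\mathcal A\}\big)+\mathcal O(t^2).$$

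The sample space is finite and uniform, so $\mathbb E\{\xi\mid\mathcal A\}$ is rational and the coefficient of $t$ is nonzero. Hence $\mathbf D$ is not a local maximum. Irrationality is not needed when $\mathbb P(\mathcal A^c)<\mu/2$, since then $|\mathbb E\{\xi\mid\mathcal A\}|\le\mathbb P(\mathcal A^c)/\mathbb P(\mathcal A)<\mu$. □
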